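# Two-Point Convergence Rates for Differentially Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard lower bound for private estimation exhibits two distributions that no private algorithm can tell apart. Without privacy, and under local privacy, the best bound of this kind is attained for linear functionals on convex classes. For central differential privacy, McMillan, Smith and Ullman asked when it can be attained. They attained it for regular one-parameter exponential families, and nearly attained it for nonparametric functionals under an assumption on composite testing.

We attain the two-point bound, up to a universal constant factor in the sample size, in two general settings. The first is any dominated convex class with a functional that is continuous and monotone along mixtures. This covers linear functionals, their ratios, quantiles and monotone M-functionals. Here pure differential privacy suffices, with no logarithmic loss and no assumption on the range. The second is any continuous one-parameter family with monotone likelihood ratio, under a range condition that we show to be essentially necessary.

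## 1. Introduction

Differential privacy (Dwork et al., 2006) limits how much one record can affect the output of an algorithm. The limit costs accuracy, and this cost has mostly been computed one estimation problem at a time. Classical statistics has a more uniform answer. Donoho & Liu (1991) showed that the minimax rate of a linear functional on a convex class is set by the hardest pair of distributions in the class.

This paper asks whether the same holds in the central model of privacy: can a single private estimator be as accurate as the hardest two-point subproblem allows? McMillan et al. (2022) call this *uniform achievability* and identify it as a main question of the area.

Our starting point is the work of Chaudhuri & Hsu (2012), who found two obstacles to $\alpha$-differentially private estimation. First, a private algorithm barely reacts when a fraction $1/(n\alpha)$ of its $n$ records is contaminated, so its error grows with the gross error sensitivity of the functional. Second, its error grows with the range of the functional. They also estimated M-functionals with an exponential mechanism under a Cauchy prior.

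We use their contamination argument as a bridge between two members of a statistical model. This gives a divergence $D$ and a modulus of continuity $\omega$ that bounds the private error from below. Our main results are matching upper bounds.

For a monotone functional on a convex class, we construct a private estimator that attains the modulus at every value of the functional. It follows that the minimax risk is of order $\omega(1/n)$ under both pure and approximate privacy. The same order is the minimax risk under Huber contamination at rate $1/(n\alpha)$. For linear functionals, a bounded sum with Laplace noise attains it.

We then treat families with monotone likelihood ratio, and attain the two-point bound at every parameter without smoothness or moment conditions. For some of these families, the private rate is polynomially slower than both the non-private rate and the total variation bound.

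The difficulty in both settings is that a private search over many candidate values normally costs a logarithmic factor. We avoid it by showing that, on a suitable grid, $D$ grows at least linearly in the number of steps until it saturates. The errors of the exponential mechanism then sum geometrically.

**Related Work**

The closest work is McMillan et al. (2022). Their exactly rate-optimal estimators are for one-parameter exponential families under regularity conditions. For nonparametric functionals they seek the optimal rate at each value of the functional, and obtain near-optimal estimators when composite testing is assumed to be no harder than simple testing. We use their benchmarks. Theorem 4 extends the first result to all continuous monotone likelihood ratio families. On convex classes, Theorem 2 needs no testing assumption and loses only a constant.

Rohde & Steinberger (2020) and Duchi & Ruan (2018) develop the corresponding theory for local privacy, where total variation is the relevant distance. Canonne et al. (2019) determine the sample complexity of private simple testing, using a clamped likelihood ratio as in Huber (1965). Our $1/D$ is equivalent to their sample complexity, so at constant confidence our lower bound is essentially theirs. We write $D$ in a jointly convex form, which the upper bounds need.

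Dwork & Lei (2009) first connected privacy with robustness. The general conversions of Asi et al. (2023) and Hopkins et al. (2023) involve a logarithm of range over accuracy. Asi & Duchi (2020) study instance optimality for functions of the sample rather than of the population.

We borrow several tools. Tests between convex sets go back to Le Cam and to Birgé (1983), and our saddle-point arguments follow Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). Bun et al. (2019) combine pairwise tests in an exponential mechanism. Karwa & Vadhan (2018) localize a parameter with a private histogram.

## 2. Preliminaries

**Definition 1.** An algorithm $\mathcal A$ is $(\alpha,\delta)$-*differentially private* if $\Pr[\mathcal A(x)\in S]\le e^\alpha\Pr[\mathcal A(x')\in S]+\delta$ for every event $S$ and all data sets $x,x'$ that differ in one record. If $\delta=0$, it is $\alpha$-*differentially private*.

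We assume $\alpha\in(0,1]$. The *sensitivity* of a statistic is its largest change when one record is replaced.

Let $\mathcal F$ be a class of distributions with densities relative to a $\sigma$-finite measure $\nu$, and let $T:\mathcal F\to\mathbb R$. We write $f$ for the density of $F$, and $F\psi$ for $\int\psi\,dF$. The symbols $\Pr_F$ and $\mathbb E_F$ refer to $n$ independent records from $F$ and the coins of the algorithm. The letter $C$ denotes universal constants.

**Definition 2.** For finite measures $F$ and $G$,
$$D(F,G):=\sup_{|\psi|\le\alpha/4}\big\{(G-F)\psi-(F+G)\psi^2\big\}.$$

The maximizer is $(g-f)/(2(f+g))$ clipped to $[-\alpha/4,\alpha/4]$. Hence $D=\int\phi(f,g)\,d\nu$, where $\phi(0,0)=0$ and
$$\phi(x,y)=\begin{cases}\dfrac{(x-y)^2}{4(x+y)}&\text{if }|x-y|\le\frac\alpha2(x+y),\\[2mm] \frac\alpha4|x-y|-\frac{\alpha^2}{16}(x+y)&\text{otherwise.}\end{cases}$$
In particular,
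$$\tfrac12\phi_0\le\phi\le\phi_0,\qquad \phi_0(x,y):=\min\Big\{\frac{(x-y)^2}{2(x+y)},\ \frac\alpha4|x-y|\Big\}.\tag{1}$$

**Lemma 1.** *$D$ is symmetric, jointly convex and positively homogeneous. Moreover:*

*(a) If $H_\lambda=(1-\lambda)F+\lambda G$, then $D(H_a,H_b)\le(b-a)D(F,G)$ for $0\le a\le b\le1$.*

*(b) $D(F,H)\le16\,(D(F,G)+D(G,H))$.*

*(c) For distributions with $d_{\rm TV}(F,G)=\tau$, we have $\min\{\alpha\tau/4,\tau^2/2\}\le D(F,G)\le\alpha\tau/2$. Thus $\tau\ge1/4$ implies $D\ge\alpha/32$.*

*Proof.* The first sentence is immediate from the definition. For (a), apply convexity to $(H_a,H_b)=(b-a)(F,G)+(1-b)(F,F)+a(G,G)$.

For (b), we bound $\phi(x,z)$ for $x<z$. If $y\notin[x,z]$, apply (a) on a one-point space. Otherwise one of $y-x$ and $z-y$ is at least $(z-x)/2$, while $x+y$ and $y+z$ are at most $2(x+z)$. So $\phi_0(x,z)\le8\max\{\phi_0(x,y),\phi_0(y,z)\}$, and (1) applies.

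In (c), the upper bound follows from (1). For the lower bound, take $\psi=\min\{\alpha/4,\tau/2\}\operatorname{sign}(g-f)$. ∎

**Definition 3.** The *modulus of $T$ at the value $\theta$* is
$$\omega_\theta(u):=\sup\{|T(G)-\theta|:\ F,G\in\mathcal F,\ T(F)=\theta,\ D(F,G)\le u\}.$$
The *global modulus* is $\omega(u):=\sup_\theta\omega_\theta(u)$.

If $\mathcal F$ is convex, we can cut a segment into equal pieces and apply Lemma 1(a). For positive integers $k$ this gives
$$\omega(ku)\le k\,\omega(u),\qquad |T(F)-T(G)|\le\big(1+D(F,G)/u\big)\,\omega(u).\tag{2}$$

## 3. Lower Bounds

### 3.1. Lower Bounds based on Contamination

**Theorem 1.** *Let $F,G\in\mathcal F$ and $r=|T(F)-T(G)|/2$. For an estimator $\mathcal A$, let $p$ be the larger of $\Pr_F[|\mathcal A-T(F)|\ge r]$ and $\Pr_G[|\mathcal A-T(G)|\ge r]$.*

1. *If $\mathcal A$ is $\alpha$-differentially private, then $p\ge\frac14e^{-16nD(F,G)}$.*
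2. *If $\mathcal A$ is $(\alpha,\delta)$-differentially private with $\delta\le\alpha$, then $p\ge\frac14-8nD(F,G)$.*

The theorem sets our benchmark. Fix $\theta$ and $\beta<1/4$, and take any error tolerance below
$$\tfrac12\,\omega_\theta\Big(\frac{\ln(1/(4\beta))}{16n}\Big).\tag{3}$$
Then there is a pair $F,G$ with $T(F)=\theta$ such that every $\alpha$-differentially private estimator fails on one of them with probability at least $\beta$. This holds even if the estimator is told the pair in advance.

The proof contaminates $F$ and $G$ until they are close in Hellinger distance. The contaminated distributions may lie outside $\mathcal F$, which is harmless because privacy holds on all data sets.

*Proof of Theorem 1.* We begin with the coupling of Chaudhuri & Hsu (2012). To sample from $F'=(1-\rho)F+\rho H$, sample from $F$ and replace each record by a draw from $H$ with probability $\rho$. The number $N$ of replacements is binomial and independent of the original sample. For $\alpha$-differentially private $\mathcal A$ and any $\ell\ge0$, group privacy and $e^\alpha-1\le2\alpha$ give
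$$\mathbb E_{F'}\ell(\mathcal A)\le\mathbb Ee^{\alpha N}\cdot\mathbb E_F\ell(\mathcal A)\le e^{2\alpha n\rho}\,\mathbb E_F\ell(\mathcal A).\tag{4}$$
In case 2, one replacement moves the output law by at most $\alpha+\delta\le2\alpha$ in total variation. The output laws under $F$ and $F'$ are then within $2\alpha n\rho$.

Let $E=\{|f-g|>\frac\alpha2(f+g)\}$. Write $D(F,G)=D_1+D_0$ for the integrals of $\phi$ over $E$ and its complement. Set $\tau_1=\int_E(g-f)_+$ and $\tau_2=\int_E(f-g)_+$, so that $\alpha(\tau_1+\tau_2)\le8D_1$. Define
$$f'=\frac{f+(g-f)_+\mathbf 1_E}{1+\tau_1},\qquad g'=\frac{g+(f-g)_+\mathbf 1_E}{1+\tau_2}.$$
These are contaminations of $F$ and $G$ at rates at most $\tau_1$ and $\tau_2$.

The two numerators agree on $E$ and have mass at least one. Normalizing their square roots is therefore projection onto the unit ball of $L^2(\nu)$, which is a contraction. Hence
$$h:=\int\big(\sqrt{f'}-\sqrt{g'}\big)^2\le\int_{E^c}\frac{(f-g)^2}{f+g}=4D_0\le\frac{\alpha^2}2.$$
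Let $S$ be the set of outputs at distance at least $r$ from $T(F)$. Le Cam's affinity bound gives
$$\Pr_{F'}[\mathcal A\in S]+\Pr_{G'}[\mathcal A\notin S]\ge\tfrac12(1-h/2)^{2n}\ge\tfrac12e^{-8nD_0}.\tag{5}$$
The left side is at most $2pe^{16nD_1}$ in case 1, and at most $2p+16nD_1$ in case 2. Both claims follow. ∎

### 3.2. Lower Bounds based on Range

The second obstacle is the packing argument of Chaudhuri & Hsu (2012), which we state with $\delta$ included.

**Proposition 1.** *Let $\mathcal A$ be $(\alpha,\delta)$-differentially private. If $\Pr_{F_i}[\mathcal A\in S_i]\ge1/2$ for distributions $F_1,\dots,F_M$ and disjoint sets $S_1,\dots,S_M$, then $e^{-n\alpha}\le2/M+2n\delta$.*

This explains why $\omega_\theta$ takes the worst case over all $F$ with $T(F)=\theta$. On a general convex class, a separate benchmark for each $F$ cannot be attained.

**Example 1.** Let $T$ be the median on the class of positive densities on $[0,1]$. Choose infinitely many intervals $I_i$ whose threefold enlargements are disjoint, and let $F_i(I_i)=0.9$. By Lemma 1(c), every $G$ with $D(F_i,G)<\alpha/32$ has its median in $I_i$. Yet for no $n$ can an $\alpha$-differentially private estimator have error at most $|I_i|$ with probability $1/2$ at every $F_i$.

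*Proof of Proposition 1.* Fix any data set $x$. Group privacy gives $\Pr[\mathcal A(x)\in S_i]\ge e^{-n\alpha}/2-n\delta$ for each $i$. These probabilities sum to at most one. ∎

## 4. Upper Bounds

We first reduce estimation to the construction of an ordered system of tests. We then construct such a system for convex classes.

### 4.1. Estimator Based on Ordered Tests

**Definition 4.** A *ladder* of strength $\Lambda$ and integer reach $R\ge1$ consists of:

- a set $J$ of consecutive integers, called rungs, with an output $t_j\in\mathbb R$ for each;
- for each $F\in\mathcal F$, a *cell* $m(F)$ such that $m(F)$ and $m(F)+1$ are rungs;
- for all rungs $i<j\le i+R$, a statistic $Z_{ij}$ of sensitivity at most $\alpha/2$ such that

$$\mathbb E_Fe^{Z_{ij}}\le e^{-\Lambda(j-i)}\ \text{ if }m(F)<i,\qquad \mathbb E_Fe^{-Z_{ij}}\le e^{-\Lambda(j-i)}\ \text{ if }m(F)\ge j.\tag{6}$$

Cell $m$ lies between rungs $m$ and $m+1$. Nothing is required of $Z_{ij}$ on the cells between $i$ and $j$. If one of the two cases in (6) never occurs, a constant $Z_{ij}=\pm\Lambda(j-i)$ suffices.

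Give rung $j$ the score
$$U_j:=\max\Big\{0,\ -Z_{j-1,j},\ Z_{j,j+1},\ \max_{i<j-1}(-Z_{i,j-1}),\ \max_{l>j+1}Z_{j+1,l}\Big\},$$
omitting undefined terms. The long tests start one rung away from $j$. As a result, the scores of the two rungs next to the true cell involve only one uncontrolled test.

The *ladder estimator* picks $j$ with probability proportional to $\pi_je^{-U_j/2}$, where $\pi_j=1/(1+j^2)$, and outputs $t_j$. This is an exponential mechanism (McSherry & Talwar, 2007). Since $U_j/2$ has sensitivity $\alpha/4$, it is $(\alpha/2)$-differentially private.

**Lemma 2.** *Let $\Lambda\ge32$, $m=m(F)$ and $k\ge1$. Under $F$, the chosen rung is at distance at least $k$ from $\{m,m+1\}$ with probability at most*
$$e^{-\Lambda k/8}+8(|m|+2)^2e^{-\Lambda R/2}.$$
*The second term is absent if $|J|\le2R$.*

*Proof.* Let $V=\min\{U_m,U_{m+1}\}$. The statistic $Z_{m,m+1}$ enters these two scores with opposite signs, so in one of them its contribution is nonpositive. Every other test in them has one of the forms $-Z_{i,m-1}$, $-Z_{i,m}$, $Z_{m+1,l}$, $Z_{m+2,l}$, and (6) controls each. Therefore
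$$\mathbb E_Fe^V\le1+4\sum_{r\ge1}e^{-\Lambda r}\le4.$$

Now let $j=m+1+r$ with $r\ge1$. If $r=1$, then $U_j\ge-Z_{m+1,m+2}$. If $r\ge2$, then $U_j\ge-Z_{i,j-1}$ for $i=j-1-\min\{r-1,R\}$, and $i\ge m+1$. In both cases (6) gives
$$\mathbb E_Fe^{-U_j}\le e^{-\Lambda\min\{r/2,R\}}.$$
The case $j=m-r$ is symmetric.

Put $\pi_*=\min\{\pi_m,\pi_{m+1}\}$. By Cauchy–Schwarz, rung $j$ is chosen with probability at most
$$\frac{\pi_j}{\pi_*}\,\mathbb E_Fe^{(V-U_j)/2}\le\frac{2\pi_j}{\pi_*}\,e^{-\Lambda\min\{r/4,R/2\}}.$$
We have $\pi_j/\pi_*\le2(1+(r+1)^2)\le10r^2$. The rungs with $k\le r\le2R$ thus contribute at most
$$\sum_{r\ge k}40r^2e^{-\Lambda r/4}\le e^{-\Lambda k/8}\sum_{r\ge1}40r^2e^{-4r}\le e^{-\Lambda k/8}.$$
For the rungs with $r>2R$, use $\sum_j\pi_j\le4$ and $1/\pi_*\le(|m|+2)^2$. ∎

The next lemma supplies the tests.

**Lemma 3.** *Let $\mathcal P,\mathcal Q\subseteq\mathcal F$ be nonempty. Suppose $|\psi|\le\alpha/4$ and*
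$$(G-F)\psi-(F+G)\psi^2\ge\Delta\quad\text{for all }F\in\mathcal P,\ G\in\mathcal Q.\tag{7}$$
*Then some statistic $Z$ of sensitivity at most $\alpha/2$ satisfies $\mathbb E_Fe^Z\le e^{-n\Delta/2}$ on $\mathcal P$ and $\mathbb E_Ge^{-Z}\le e^{-n\Delta/2}$ on $\mathcal Q$. Such a $\psi$ exists whenever $\mathcal P$ and $\mathcal Q$ are convex and $D\ge\Delta$ on $\mathcal P\times\mathcal Q$.*

*Proof.* Let $b=\sup_{F\in\mathcal P}F(\psi+\psi^2)+\Delta/2$ and $Z=\sum_i(\psi(X_i)-b)$. By (7), $G(\psi-\psi^2)\ge b+\Delta/2$ on $\mathcal Q$. Both moment bounds follow from $e^x\le1+x+x^2$ for $|x|\le1$.

For existence we use the minimax theorem of Fan (1953). It states that $\max_\psi\inf_y=\inf_y\max_\psi$ for a real function that is concave and upper semicontinuous in $\psi$ on a compact convex set, and convex in $y$ on a convex set.

The ball $\{|\psi|\le\alpha/4\}$ is weak-$*$ compact in $L^\infty(\nu)$. The left side of (7) is affine in $(F,G)$ and concave in $\psi$. It is weak-$*$ upper semicontinuous because $F\psi^2$ is the supremum of $F(2\psi\chi-\chi^2)$ over bounded $\chi$. Its maximum over $\psi$ is $D(F,G)\ge\Delta$, so the theorem gives (7). ∎

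### 4.2. Monotone Functionals on Convex Classes

**Condition 1** (Convexity and monotonicity). $\mathcal F$ is convex, and $\lambda\mapsto T((1-\lambda)F+\lambda G)$ is continuous and monotone on $[0,1]$ for all $F,G\in\mathcal F$.

This holds for linear functionals, and for their ratios when the denominator is positive. It also holds for the root of $\theta\mapsto\int\psi(x,\theta)\,dF(x)$ when this map is continuous and strictly increasing for each $F$.

**Theorem 2.** *Assume Condition 1. Let $\Lambda\ge32$ and $u=2\Lambda/n$. There is an $\alpha$-differentially private estimator such that, for all $F\in\mathcal F$ and integers $k\ge1$,*
$$\Pr_F\big[|\mathcal A-T(F)|>\omega_{T(F)}(u)\big]\le e^{-\Lambda/8},\qquad \Pr_F\big[|\mathcal A-T(F)|>k\,\omega(u)\big]\le e^{-\Lambda k/8}.$$

For $\beta\le1/8$, take $\Lambda=\max\{32,8\ln(1/\beta)\}$. One estimator then matches (3) at all values $\theta$ at once, up to a factor $2$ in the error and a universal factor in $n$. No bound on the range of $T$ is needed. By (2) and $D\le\alpha/2$, a long range already forces a large global modulus.

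**Corollary 1.** *Assume Condition 1. For every $\delta\in[0,\alpha]$,*
$$2^{-10}\,\omega(1/n)\le\inf_{\mathcal A}\sup_{F\in\mathcal F}\mathbb E_F|\mathcal A-T(F)|\le66\,\omega(1/n),$$
*where the infimum is over $(\alpha,\delta)$-differentially private estimators.*

*Suppose also that $\rho=1/(n\alpha)\le1$. Then $\omega(1/n)$ is, up to universal constants, the non-private minimax risk of estimating $T(F)$ from samples of $(1-\rho)F+\rho H$ with $H$ arbitrary.*

**Example 2** (A median observed through noise). Let $X=W+\xi$, where $\xi$ is independent standard Laplace noise and $W$ has a density on $[0,1]$ with values in $[1/2,2]$. Let $T$ be the median of $W$. Condition 1 holds.

Suppose $T(G)-T(F)=h>0$. The two distribution functions of $W$ then differ by at least $h/2$ between the medians. Let $\chi$ be a smooth step from $0$ to $1$ over that interval, with $|\chi''|\le Ch^{-2}$. Since $\mathbb E(\chi-\chi'')(w+\xi)=\chi(w)$, we get $(G-F)(\chi-\chi'')\ge h/2$. Also $(F+G)(\chi-\chi'')^2\le Ch^{-3}$. Taking $\psi$ to be a small multiple of $\min\{\alpha h^2,h^4\}(\chi-\chi'')$ shows $D\gtrsim\min\{\alpha h^3,h^5\}$.

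Conversely, start from uniform $W$ and add $h^2\zeta((x-\frac12)/h)$ to the density of $X$, where $\zeta$ is a small, smooth, odd bump with $\zeta'(0)\ne0$. This adds $(h^2\zeta-\zeta'')((x-\frac12)/h)$ to the density of $W$. For small $h$ the median moves by order $h$, and $D\lesssim\min\{\alpha h^3,h^5\}$. For $n\alpha\ge1$, the private minimax rate is therefore $n^{-1/5}+(n\alpha)^{-1/3}$.

*Proof of Theorem 2.* We may assume $T$ is not constant. Its range is an interval, and we pick $t_0$ in the interior.

*The rungs.* Let $L_0=\{F:T(F)\le t_0\}$. For $j\ge0$, as long as $L_j\ne\mathcal F$, put
$$L_{j+1}=\{H:\ T(H)\le T(G)\text{ for some }F\in L_j,\ G\in\mathcal F\text{ with }D(F,G)\le u\}.$$
For $j\le0$, as long as $L_j\ne\emptyset$, put
$$\mathcal F\setminus L_{j-1}=\{H:\ T(H)\ge T(F)\text{ for some }F\in\mathcal F,\ G\in\mathcal F\setminus L_j\text{ with }D(F,G)\le u\}.$$
The sets $L_j$ increase with $j$. Each is the preimage of a lower interval under $T$, so by monotonicity both it and its complement are convex. By construction, $F\in L_j$ and $G\notin L_{j+1}$ imply $D(F,G)>u$.

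*Separation adds up.* We claim that
$$F\in L_i,\quad G\notin L_j,\quad i<j\qquad\Longrightarrow\qquad D(F,G)\ge(j-i)u.\tag{8}$$
Let $H_\lambda=(1-\lambda)F+\lambda G$. For $i\le l\le j$, the set $\{\lambda:H_\lambda\in L_l\}$ is an interval that contains $0$ but not $1$. Call its right endpoint $\lambda_l$.

For $l<j$, choose $a$ with $H_a\in L_l$ and $b$ with $H_b\notin L_{l+1}$. Lemma 1(a) gives $u<(b-a)D(F,G)$. Letting $a\to\lambda_l$ and $b\to\lambda_{l+1}$ gives $u\le(\lambda_{l+1}-\lambda_l)D(F,G)$. Summing over $l$ proves (8).

Since $D\le\alpha/2$, the construction stops in both directions. So $J$ is finite, its first set is empty and its last is $\mathcal F$. Define $m(F)$ by $F\in L_{m+1}\setminus L_m$. Apply Lemma 3 to $L_i$ and $\mathcal F\setminus L_j$ with $\Delta=(j-i)u$. This gives (6) with reach $R=|J|$.

*The cells are short.* Let $t_j$ be the point dividing $T(L_j)$ from $T(\mathcal F\setminus L_j)$. For the two end rungs, use the endpoints of the range. Let $F$ have cell $m$ and value $\theta=T(F)$, so $t_m\le\theta\le t_{m+1}$. We show that
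$$\max\{\theta-t_m,\ t_{m+1}-\theta\}\le\omega_\theta(u),\qquad t_{m+1}-t_m\le\omega(u).\tag{9}$$

Suppose $m\ge0$; the other case is symmetric. Take any $H\in L_{m+1}$ with $T(H)\ge\theta$. By definition there are $F'\in L_m$ and $G'\in\mathcal F$ with $D(F',G')\le u$ and
$$T(F')\le t_m\le\theta\le T(H)\le T(G').$$
By continuity, some mixture of $F'$ and $G'$ has value $\theta$. By Lemma 1(a), it is within $u$ of both. Hence $\theta-t_m$ and $T(H)-\theta$ are at most $\omega_\theta(u)$, and $T(H)-t_m\le\omega(u)$. Taking the supremum over $H$ proves (9). An empty cell has length zero.

Finally, replace the two end outputs, which may be infinite, by those of their neighboring rungs. This does not increase the distance, counted in rungs, from any cell. The theorem now follows from (9) and Lemma 2. ∎

*Proof of Corollary 1.* With $\Lambda=32$, Theorem 2 and (2) bound the risk by $\omega(64/n)\sum_{k\ge0}e^{-4k}\le66\,\omega(1/n)$. By (4), contamination at rate $\rho$ multiplies this estimator's risk by at most $e^2$.

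For the lower bound, take any pair with $D\le1/(64n)$. Theorem 1 gives $p\ge1/8$, so the risk is at least $\omega(1/(64n))/16\ge2^{-10}\omega(1/n)$. For such a pair, the contamination rates in the proof of Theorem 1 are at most $8D/\alpha\le\rho$. Since (5) holds for every estimator, the same lower bound applies in the contaminated model. ∎

### 4.3. Linear Functionals

For linear functionals, a much simpler estimator attains the global rate.

**Theorem 3.** *Let $\mathcal F$ be convex, let $T$ be affine, and suppose $w=\omega(1/n)$ is finite. There are a function $|\psi|\le\alpha/4$ and a constant $b$ such that, with $\xi$ standard Laplace,*
$$\mathcal A=b+w\sum_{i=1}^n\psi(X_i)+\frac w2\,\xi$$
*is $\alpha$-differentially private and satisfies $\mathbb E_F(\mathcal A-T(F))^2\le\frac54w^2$ for all $F\in\mathcal F$.*

*Proof.* The scaled sum has sensitivity at most $w\alpha/2$, which gives privacy. If $w=0$, then $T$ is constant by (2), so assume $w>0$.

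Put $B(F)=wnF\psi-T(F)$. The expression
$$B(G)-B(F)-wn(F+G)\psi^2$$
is affine in $(F,G)$. Its maximum over $\psi$ is $wnD(F,G)-T(G)+T(F)$, which is at least $-w$ by (2). As in Lemma 3, the minimax theorem gives one $\psi$ for which the expression is at least $-w$ for all pairs.

Thus $B$ takes values in an interval of length $w$, and we choose $b$ so that the bias is at most $w/2$. Setting $F=G$ gives $nF\psi^2\le1/2$. The squared bias, sampling variance and noise variance are at most $w^2/4$, $w^2/2$ and $w^2/2$. ∎

## 5. Families with Monotone Likelihood Ratio

Parametric families are rarely convex, so the range becomes a separate obstacle. On the other hand, each value $\theta$ now corresponds to one distribution, and attaining $\omega_\theta$ means being optimal at every instance.

### 5.1. Instance-Optimal Estimation

**Condition 2** (Monotone likelihood ratio). $\mathcal F=\{F_\theta:\theta\in\Theta\}$ is a family of distinct distributions on $\mathbb R$, $\Theta$ is an interval, and $T(F_\theta)=\theta$. The map $\theta\mapsto F_\theta$ is continuous in total variation, and
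$$f_s(x)f_t(y)\ge f_s(y)f_t(x)\quad\text{whenever }s<t\text{ and }x<y.$$

This includes all one-parameter exponential families, after passing to the sufficient statistic. It also includes all log-concave location families and the uniform distributions on $[0,\theta]$.

Fix any $\theta_0\in\Theta$. Let $M(\theta)$ be the largest number of parameters in the closed interval between $\theta_0$ and $\theta$ whose distributions are pairwise more than $1/4$ apart in total variation.

**Theorem 4.** *Assume Condition 2 and let $\beta\in(0,1/2]$. Consider the guarantee*
$$\Pr_{F_\theta}\Big[D(F_\theta,F_{\mathcal A})>\frac{C\ln(1/\beta)}n\Big]\le\beta.\tag{10}$$

1. *There is an $\alpha$-differentially private estimator satisfying (10) at every $\theta$ with $n\alpha\ge C\ln(M(\theta)/\beta)$.*
2. *If $\delta\in(0,1)$ and $n\alpha\ge C\ln(1/(\beta\delta))$, there is an $(\alpha,\delta)$-differentially private estimator satisfying (10) at every $\theta\in\Theta$.*

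Under (10), the error is at most $\omega_\theta(C\ln(1/\beta)/n)$ with probability $1-\beta$, which matches (3).

The range conditions are essentially necessary. Take $M$ parameters that are pairwise more than $1/4$ apart in total variation. By Lemma 1(b) and (c), their $D$-neighborhoods of radius below $\alpha/1024$ are disjoint. By Proposition 1, landing in each of them with probability $1/2$ requires $n\alpha\ge\min\{\ln M,\ln(1/(n\delta))\}-\ln4$.

**Example 3.** Let $f_\theta(x)\propto(x-\theta)^pe^{-(x-\theta)}$ for $x>\theta$, with $p\in(0,1)$ fixed. Compare $f_0$ with $f_h$ for small $h$. The region $x\le2h$ contributes order $\alpha h^{1+p}$ to $D$. Beyond it, $|f_h/f_0-1|\lesssim h(1+1/x)$, with a matching lower bound for $x\le p/2$. Integrating (1) gives
$$D(F_0,F_h)\asymp\min\{\alpha^{1-p}h^{1+p},\ \alpha h\}.$$
Under the conditions of Theorem 4, the optimal rate is therefore
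$$(n\alpha^{1-p})^{-1/(1+p)}+(n\alpha)^{-1}.$$
For $\alpha=n^{-\gamma}$ with $0<\gamma<1/2$, this is polynomially larger than both the non-private rate $n^{-1/(1+p)}$ and the total variation bound $1/(n\alpha)$.

### 5.2. Growth of the Divergence

Under Condition 2, the family is stochastically increasing. For $s<t$, the maximizer $\psi$ in $D(F_s,F_t)$ can be taken nondecreasing on $\mathbb R$. Since $|\psi|\le1/4$, both $\psi+\psi^2$ and $\psi-\psi^2$ are then nondecreasing. Hence
$$(F_{t'}-F_{s'})\psi-(F_{s'}+F_{t'})\psi^2\ge D(F_s,F_t)\quad\text{for }s'\le s,\ t'\ge t.\tag{11}$$
This supplies (7), and shows that $D(F_s,F_t)$ does not decrease when $[s,t]$ widens. We still need a substitute for (8).

**Lemma 4.** *There is a universal constant $K$ with the following property. Let $G_0,\dots,G_r$ be members of the family in increasing order, with $\tau=d_{\rm TV}(G_0,G_r)\le1/4$. Then*
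$$\sum_{l=1}^rD(G_{l-1},G_l)\le K\,D(G_0,G_r).$$

*Proof.* Grouping the data into finitely many intervals preserves the likelihood ratio ordering and does not increase $\tau$ or $D(G_0,G_r)$. It can approximate all terms on the left arbitrarily well, because their maximizers are bounded and monotone. So we may assume that the sample space is finite.

The idea is to rescale the densities so that they move monotonically at every point. Let $x_0$ be a median of $G_0$ with $g_0(x_0)>0$. Stochastic ordering gives $G_l(X\le x_0)\ge1/2-\tau>0$, and Condition 2 then forces $g_l(x_0)>0$. Set
$$\kappa_l=g_0(x_0)/g_l(x_0),\qquad W_l=\kappa_lG_l.$$
By Condition 2, the mass of $W_l$ at $x$ is nondecreasing in $l$ for $x\ge x_0$, and nonincreasing for $x\le x_0$. Applying Lemma 1(a) at each point gives
$$\sum_lD(W_{l-1},W_l)\le D(W_0,W_r).\tag{12}$$

It remains to undo the rescaling. We have $\kappa_lG_l(X\ge x_0)\ge G_0(X\ge x_0)$ and $\kappa_lG_l(X\le x_0)\le G_0(X\le x_0)$. Both half-lines have $G_0$-mass at least $1/2$, and their $G_l$-masses differ from these by at most $\tau$. So
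$$\frac1{1+2\tau}\le\kappa_l\le\frac1{1-2\tau}.$$
In particular, $\kappa_l\ge2/3$ and $|\kappa_l-1|\le4\tau$.

By (1) and Lemma 1(c), $\phi(1,\kappa_r)\le\min\{8\tau^2,\alpha\tau\}\le16D(G_0,G_r)$. Lemma 1(b) now gives
$$D(W_0,W_r)\le16\big(D(G_0,G_r)+\phi(1,\kappa_r)\big)\le272\,D(G_0,G_r).$$
Restricting to constant $\psi$ shows $\phi(\kappa_{l-1},\kappa_l)\le D(W_{l-1},W_l)$. Therefore
$$\kappa_{l-1}D(G_{l-1},G_l)=D(W_{l-1},\kappa_{l-1}G_l)\le16\big(D(W_{l-1},W_l)+\phi(\kappa_l,\kappa_{l-1})\big)\le32\,D(W_{l-1},W_l).$$
Together with (12), this proves the lemma with $K=48\cdot272$. ∎

*Proof of Theorem 4, part 1.* Let
$$\Lambda=\max\{32,8\ln(2/\beta)\},\qquad u=\frac{2K\Lambda}n,\qquad R=\Big\lfloor\frac{n\alpha}{64\Lambda}\Big\rfloor.$$
For $C$ large, the hypothesis gives $R\ge1$, and hence $\Lambda R\ge n\alpha/128$.

Start from $t_0=\theta_0$. Let $t_{j+1}$ be the first parameter above $t_j$ with $D(F_{t_j},F_{t_{j+1}})=u$, and call this a *full step*. If there is none, add a final rung with output $t_j$, whose cell holds all remaining parameters. Do the same to the left.

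By continuity the rungs cannot accumulate in $\Theta$, so the cells cover $\Theta$. By (11), the outputs of both rungs adjacent to the cell of $\theta$ are within $u$ of $\theta$ in the divergence $D$.

If both cases in (6) occur for rungs $i<j$, then all steps between them are full. Lemma 4 and Lemma 1(c) give, for $j-i\le R$,
$$D(F_{t_i},F_{t_j})\ge\min\Big\{\frac{(j-i)u}K,\ \frac\alpha{32}\Big\}=\frac{2\Lambda(j-i)}n.$$
By (11) and Lemma 3, we obtain a ladder of strength $\Lambda$ and reach $R$.

Any $q\ge n\alpha$ consecutive full steps span total variation more than $1/4$. Otherwise Lemma 4 and Lemma 1(c) would give $qu\le K\alpha/8$, which is false. The cell $m$ of $\theta$ therefore satisfies $|m|+2\le3n\alpha M(\theta)$. By Lemma 2, the failure probability is at most
$$\beta/2+72\,(n\alpha M(\theta))^2e^{-n\alpha/256}.$$
This is at most $\beta$ when $n\alpha\ge C\ln(M(\theta)/\beta)$. ∎

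*Proof of Theorem 4, part 2.* The ladder estimator uses only half of the privacy budget. We use the other half to choose $\theta_0$.

Build a coarse grid $s_k$ in the same way, with consecutive total variation $0.99$ and no added end rungs. Total variation between members of the family is attained on upper half-lines. So there are half-lines $E_k$ with $F_{s_k}(E_k)\le0.01$ and $F_{s_{k+1}}(E_k)\ge0.99$, and these are nested.

Give $s_k$ the bin $E_{k-1}\setminus E_k$, reading a missing left set as $\mathbb R$ and a missing right set as $\emptyset$. By stochastic ordering, the bins of the at most two grid points adjacent to $\theta$ carry $F_\theta$-mass at least $0.98$.

The stable histogram (Bun et al., 2016) is $(\alpha/2,\delta)$-differentially private on any countable set of bins. When $n\alpha\ge C\ln(1/(\beta\delta))$, it estimates all empirical bin frequencies within $0.05$ with probability $1-\beta/4$. By the Dvoretzky–Kiefer–Wolfowitz inequality, these frequencies are within $0.05$ of the true ones with probability $1-\beta/4$. Let $\theta_0$ be the grid point with the largest estimate. With probability $1-\beta/2$ it is adjacent to $\theta$, and then $d_{\rm TV}(F_{\theta_0},F_\theta)\le0.99$.

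Let $A(s,t)=\int\sqrt{f_sf_t}$. For $s<t<v$,
$$A(s,t)A(t,v)-A(s,v)=\iint_{x<y}d_{s,t}(x,y)\,d_{t,v}(x,y)\ge0,$$
where $d_{s,t}(x,y)=\sqrt{f_s(x)f_t(y)}-\sqrt{f_s(y)f_t(x)}\ge0$. Since $1-d_{\rm TV}\le A\le(1-d_{\rm TV}^2)^{1/2}$, it follows that $0.01\le(15/16)^{(M(\theta)-1)/2}$. Hence $M(\theta)\le143$.

Now run part 1 from $\theta_0$ with failure probability $\beta/4$. A union bound over the at most two adjacent grid points gives (10), and composition gives $(\alpha,\delta)$-differential privacy. ∎

## 6. Conclusions

For monotone functionals on convex classes, and for families with monotone likelihood ratio, the optimal private convergence rate can be found by a calculation on pairs of distributions. On convex classes, privacy costs the same as contamination at rate $1/(n\alpha)$, up to universal constants. In ordered parametric families, the range adds only a logarithmic requirement on $n\alpha$.

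We have not optimized the constants, and the tests in Section 4 come from saddle points that may be hard to compute. The lower bound at high confidence is for pure privacy only, so the best joint dependence on $\beta$ and $\delta$ remains open. Vector-valued functionals will need a different benchmark, since pairs do not capture their dependence on the dimension.

## References

Asi, H. and Duchi, J. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

Asi, H., Ullman, J., and Zakynthinou, L. From robustness to privacy and back. *ICML*, 2023.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. Private hypothesis selection. *NeurIPS*, 2019.

Bun, M., Nissim, K., and Stemmer, U. Simultaneous private learning of multiple concepts. *ITCS*, 2016.

Canonne, C., Kamath, G., McMillan, A., Smith, A., and Ullman, J. The structure of optimal private tests for simple hypotheses. *STOC*, 2019.

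Chaudhuri, K. and Hsu, D. Convergence rates for differentially private statistical estimation. *ICML*, 2012.

Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

Duchi, J. and Ruan, F. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756, 2018.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

Hopkins, S., Kamath, G., Majid, M., and Narayanan, S. Robustness implies privacy in statistical estimation. *STOC*, 2023.

Huber, P. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.

Juditsky, A. and Nemirovski, A. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

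Karwa, V. and Vadhan, S. Finite sample differentially private confidence intervals. *ITCS*, 2018.

McMillan, A., Smith, A., and Ullman, J. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Rohde, A. and Steinberger, L. Geometrizing rates of convergence under local differential privacy constraints. *Annals of Statistics*, 2020.
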